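\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Hi}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\re}{\operatorname{Re}}

\title{The Optimal Residual Constant of Forward-Backward Splitting for Comonotone Inclusions: Inertia Improves on Halpern's Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the inclusion $0\in(A+B)(x)$, with $A$ maximal $\rho$-comonotone and $B$ $\nu$-cocoercive, Tang and Dong combine Halpern anchoring with two inertial terms. Halpern's iteration alone is exactly optimal for cocoercive equations, so we ask whether inertia can improve the worst case at all. We show that it can, and we determine by how much. For $\rho+\nu>0$ and every step size $\gamma>\max\{0,-\rho\}$, the smallest worst-case residual that a deterministic method can reach with $N$ evaluations of the forward-backward operator is $(C_*+o(1))D/N$. Here $D$ is the initial distance to the solutions, and $C_*$ is given by an elliptic integral and a theta constant. For monotone $A$ and $\gamma=\nu$, that is, for a composition of two firmly nonexpansive operators, $C_*=4/\pi$, whereas Halpern's iteration gives $4/3$. Anchored methods with finite memory come arbitrarily close to $C_*$ on all nonlinear problems. The double inertial Halpern algorithm, suitably over-relaxed, already beats Halpern's constant.
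\end{abstract}

\section{Introduction}
Consider, in a real Hilbert space $\Hi$, the inclusion
\begin{equation}\label{eq:inclusion}
0\in(A+B)(x),
\end{equation}
where $A$ is maximal $\rho$-comonotone \cite{BMW}, $B$ is $\nu$-cocoercive, and $\rho+\nu>0$. Its solutions are the zeros of the forward-backward residual
\[
R:=\Id-J_{\gamma A}\circ(\Id-\gamma B),\qquad \gamma>\max\{0,-\rho\}.
\]

Methods built on $R$ are usually analyzed through a single number. By the composition rule of Ogura and Yamada \cite{OY} and its extension by Bartz, Dao, and Phan \cite{BDP}, the operator $R$ is $\Omega$-cocoercive whenever
\[
\Omega:=\frac{4\nu(\rho+\gamma)-\gamma^2}{4\gamma(\nu+\rho)}>0 .
\]
Huang, Ryu, and Yin \cite{HRY} proved that the rule of \cite{OY} is sharp. They also showed that the scaled relative graph of the compositions of two averaged operators is bounded by a Cartesian oval. For an $\Omega$-cocoercive operator, Halpern's iteration \cite{Halpern} takes the form
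\begin{equation}\label{eq:halpern}
x_{n+1}=\frac{1}{n+2}x_0+\frac{n+1}{n+2}\bigl(x_n-2\Omega Rx_n\bigr).
\end{equation}
After the $\mathcal O(1/N)$ estimate of Sabach and Shtern \cite{SS}, Lieder \cite{Lieder} and Kim \cite{Kim} proved that, for every solution $\bar x$,
\begin{equation}\label{eq:lieder}
\|Rx_N\|\le\frac{\|x_0-\bar x\|}{\Omega\,(N+1)} .
\end{equation}
Park and Ryu \cite{PR} showed that no deterministic method improves \eqref{eq:lieder} on the class of all $\Omega$-cocoercive operators. Other methods with the same bound are studied in \cite{YG}. Halpern's iteration is also exactly optimal when the oracle is a resolvent \cite{PR,JSY} and, among linear-span methods, when it is the linearized ADMM operator \cite{CSYZZ}.

A parallel line of work adds inertia to anchored splitting methods \cite{CCS}, and Tran-Dinh \cite{TD} showed that \eqref{eq:halpern} can itself be written in inertial form. Recently, Tang and Dong \cite{TangDong} studied a second-order dynamical system for \eqref{eq:inclusion} with $\max\{0,-2\rho\}<\gamma<2\nu$. Its discretization is the double inertial Halpern scheme
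\begin{equation}\label{eq:DIH}
\left\{\begin{aligned}
x_n&=u_n+\phi_n(u_n-u_{n-1}),\qquad z_n=u_n+\psi_n(u_n-u_{n-1}),\\
u_{n+1}&=\delta_nx_{\rm anc}+(1-\delta_n)\bigl((1-\theta_n)z_n+\theta_nJ_{\gamma A}(x_n-\gamma Bx_n)\bigr),
\end{aligned}\right.
\end{equation}
written here with a constant step size. They support it by numerical experiments.

The scheme \eqref{eq:DIH} sees $A$ and $B$ only through $R$. The modulus $\Omega$ is sharp, and \eqref{eq:lieder} is optimal for that modulus. This suggests that the inertial terms cannot improve the worst case. To our knowledge the question has not been asked, and \eqref{eq:lieder} is the best available bound for such methods. We show that the suggestion is false, and we find the optimal constant. Let $\mathcal R_N$ be the smallest worst-case residual attainable with $N$ evaluations of $R$, starting within unit distance of a solution. We prove that
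\[
\lim_{N\to\infty}N\,\mathcal R_N=C_*,
\]
with $C_*$ given explicitly in Definition~\ref{def:C}. For instance,
\begin{equation}\label{eq:arctan}
C_*=\frac4\pi\cdot\frac{\arctan\sqrt{1-\gamma/\nu}}{\sqrt{1-\gamma/\nu}}\qquad\text{if }\rho=0\text{ and }0<\gamma\le\nu,
\end{equation}
which is $4/\pi$ at $\gamma=\nu$, where $1/\Omega=4/3$. When $\Omega>0$, we have $C_*<1/\Omega$ unless $\gamma\in\{2\nu,-2\rho\}$. The constant $C_*$ remains finite when $\Omega\le0$, where \eqref{eq:lieder} is unavailable. It is approached by the iterations
\begin{equation}\label{eq:method}
x_{n+1}=\frac{1}{n+2}x_0+\frac{n+1}{n+2}x_n-\sum_{j=0}^{n}g_j\,\frac{n+1-j}{n+2}\,Rx_{n-j},
\end{equation}
where $g(\zeta)=\sum_jg_j\zeta^j$ is a real polynomial that does not depend on $N$. The iteration is restarted once, and the best iterate is returned.

Several of our tools are known. Conformal maps have long been used to design multistep methods for linear equations \cite{NV,Nevanlinna}, and the link between Cartesian ovals and elliptic functions is classical \cite{Greenhill}. The lower bound follows Nemirovsky's method \cite{Nem}, and Bernstein's inequality plays a similar role for a single resolvent in \cite{JSY}. Combining inequalities between distant iterates in the frequency domain is the idea of Zames and Falb \cite{ZF}, brought to optimization in \cite{LRP}. The new point is that the optimal constant for affine problems is attained on all nonlinear problems. The proof weights the inequalities for $A$ and $B$ by two different multipliers, whose ratio approximates the boundary modulus of the conformal map. Such multipliers exist because this modulus is a Pick function.

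Section~\ref{sec:prelim} collects background results and three lemmas on multipliers. Section~\ref{sec:oval} computes the conformal map. Section~\ref{sec:asymptotic} proves the matching upper and lower bounds. Section~\ref{sec:algorithm} returns to the scheme \eqref{eq:DIH} and gives numerical values, and Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}
We write $J_{\gamma A}:=(\Id+\gamma A)^{-1}$ and $\C_+:=\{z:\operatorname{Im}z>0\}$. The plane $\C$ is regarded as a real Hilbert space, with $\langle z,z'\rangle=\re(z\overline{z'})$. A real power series $P(\zeta)=\sum_{j\ge0}P_j\zeta^j$ acts on a sequence $X=(X_n)_{n\ge0}$ of vectors by
\[
(PX)_n:=\sum_{j=0}^nP_jX_{n-j}.
\]

\begin{definition}[\cite{BMW}]
An operator $A:\Hi\rightrightarrows\Hi$ is \emph{$\rho$-comonotone} if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$ whenever $u\in Ax$ and $v\in Ay$. It is \emph{maximal} if it has no proper $\rho$-comonotone extension. For $\nu>0$, a $\nu$-comonotone map $B:\Hi\to\Hi$ is called \emph{$\nu$-cocoercive}.
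\end{definition}

\begin{proposition}[{\cite[Proposition 3.7]{BDP}}]\label{prop:resolvent}
If $A$ is $\rho$-comonotone and $\gamma>\max\{0,-\rho\}$, then $J_{\gamma A}$ is at most single-valued. Its domain is $\Hi$ exactly when $A$ is maximal.
\end{proposition}

Let $P$ be a polynomial of degree three or four with real zeros and positive leading coefficient. Let $e_0>e_1$ be its two largest zeros, with $e_0$ simple. Put
\[
I_0(P):=\int_{e_0}^{\infty}\frac{dt}{\sqrt{P(t)}},\qquad
I_1(P):=\int_{e_1}^{e_0}\frac{dt}{\sqrt{-P(t)}},\qquad
\sigma_P(z):=\int_z^{+\infty}\frac{dt}{\sqrt{P(t)}}\quad(z\in\C_+),
\]
where the square root is positive on $(e_0,\infty)$. The theta constants are $\vartheta_3(q)=\sum_{n\in\mathbb Z}q^{n^2}$ and $\vartheta_2(q)=\sum_{n\in\mathbb Z}q^{(n+1/2)^2}$.

\begin{proposition}[\cite{Nehari,WW}]\label{prop:SC}
Suppose that all zeros of $P$ are simple.
\begin{enumerate}
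\item[(1)] The map $\sigma_P$ is conformal from $\C_+$ onto a rectangle $(-\alpha,I_0)\times(-I_1,0)$, where $\alpha=0$ if $\deg P=3$ and $\alpha>0$ if $\deg P=4$. It extends to a homeomorphism of the closures and sends $\infty,e_0,e_1$ to $0,I_0,I_0-iI_1$.
\item[(2)] Every conformal map of $\C_+$ onto a rectangle $(0,u)\times(-u',0)$ that sends $\infty$ to $0$ is a positive multiple of $\sigma_P$, where $P$ is the monic cubic vanishing at the preimages of the other three vertices.
\item[(3)] If $P(c)=(c^2-1)(c+\tau)$ with $\tau>1$, and $q=\exp(-\pi I_1(P)/I_0(P))$, then
\[
I_0(P)=\frac{\pi\vartheta_3(q)^2}{\sqrt{\tau+1}}=\frac{\pi\vartheta_2(q)^2}{\sqrt{\tau-1}} .
\]
\end{enumerate}
\end{proposition}

Parts (1) and (2) are the Schwarz--Christoffel formula. Part (3) restates Jacobi's identities $2\mathbf K=\pi\vartheta_3^2$ and $2k\mathbf K=\pi\vartheta_2^2$. Indeed, $(I_0,I_1)=2(\mathbf K,\mathbf K')/\sqrt{\tau+1}$ for the modulus $k=\sqrt{(\tau-1)/(\tau+1)}$.

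\begin{definition}
The class $\mathcal P$ consists of the functions $f$ that, for some $\tau>1$, are analytic on $\C\setminus(-\infty,-\tau]$, are real on $(-\tau,\infty)$, map $\C_+$ into itself, and satisfy $f(-1)>0$.
\end{definition}

\begin{proposition}[Representation of Pick functions \cite{Donoghue}]\label{prop:pick}
For $f\in\mathcal P$ there is a finite positive measure $\mu$ on $[0,1/\tau]$ such that $f(c)=f(0)+\int\frac{c}{1+tc}\,d\mu(t)$.
\end{proposition}

\begin{proposition}[Bernstein's inequality \cite{Boas}]\label{prop:bernstein}
If $\varphi$ is entire, $\alpha>0$, and $|\varphi(v)|\le e^{\alpha|\re v|}$ on $\C$, then $|\varphi'(0)|\le\alpha$.
\end{proposition}

\begin{definition}
A \emph{multiplier} is a trigonometric polynomial
\[
M(\omega)=\sum_{j=1}^dm_j|1-e^{ij\omega}|^2,\qquad m_j\ge0,\quad m_1>0,\quad\sum_jj^2m_j=1 .
\]
\end{definition}

The quotient $M/|1-e^{i\omega}|^2$ is a trigonometric polynomial that is at least $m_1$ and equals $1$ at $\omega=0$. Hence a ratio of two multipliers is smooth, even, positive, and equal to $1$ at $\omega=0$. The next lemma is the Wiener--Hopf factorization of a symmetric random walk \cite{Feller}.

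\begin{lemma}\label{lem:factor}
Every multiplier can be written as $M(\omega)=|p(e^{i\omega})|^2$ with $p=(1-\zeta)h$, where $h$ is a real polynomial of degree less than $d$, without zeros in $|\zeta|\le1$, and $h(1)=1$. The coefficients satisfy $p_j\le0$ for $j\ge1$ and $h_j\ge0$ for $j\ge0$.
\end{lemma}

\begin{proof}
The Fej\'er--Riesz theorem, applied to $M/|1-e^{i\omega}|^2$, gives $h$. Note that $p_0=h(0)>0$. The function $M$ is a positive multiple of $1-\chi$, where $\chi$ is a convex combination of the functions $\cos j\omega$. For $0<t<1$, all Fourier coefficients of $\log(1-t\chi)=-\sum_{n\ge1}t^n\chi^n/n$ are nonpositive. By dominated convergence, so are the coefficients of $\log M$ of nonzero index. Those of positive index are the Taylor coefficients of $\log p$. Therefore $1/p=\sum_lc_l\zeta^l$ with all $c_l\ge0$. Comparing coefficients of $\zeta^{-j}$ in
\[
p(1/\zeta)=\frac1{p(\zeta)}\sum_{l=1}^dm_l(2-\zeta^l-\zeta^{-l}),\qquad0<|\zeta|<1,
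\]
gives $p_j=-\sum_lm_{j+l}c_l\le0$ for $j\ge1$. Finally $h_j=-\sum_{l>j}p_l\ge0$.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $p,h$ be as in Lemma~\ref{lem:factor}. Let $Q$ be a quadratic form on a real vector space, and let $(\xi_n)$ satisfy $Q(\xi_n-\xi_l)\ge0$ for all $n,l$. Put $\Xi_n:=(n+1)\xi_n$. Then, for all $N\ge0$ and a constant $K$ depending only on $p$,
\[
\sum_{n=0}^NQ\bigl((p\,\Xi)_n\bigr)\ge\sum_{n=0}^Nh_{N-n}(n+1)Q(\xi_n)-K\sum_{n<d}|Q(\xi_n)| .
\]
\end{lemma}

\begin{proof}
Let $P=(p_{j-n})_{0\le j,n\le N}$, which is lower triangular, and let $L=P^\top P$ and $\eta=(1,\dots,N+1)^\top$. By polarization, the left-hand side equals
\begin{equation}\label{eq:polar}
\sum_n\eta_n(L\eta)_nQ(\xi_n)-\sum_{n<l}L_{nl}\,\eta_n\eta_l\,Q(\xi_n-\xi_l).
\end{equation}
For $n<l$ and $j\ge1$, the product $p_jp_{j+l-n}$ is nonnegative. Hence
\[
L_{nl}=\sum_{j=0}^{N-l}p_jp_{j+l-n}\le\sum_{j\ge0}p_jp_{j+l-n}=-m_{l-n}\le0,
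\]
and the second sum in \eqref{eq:polar} may be dropped. Next, $(P\eta)_j=h_0+\dots+h_j$ lies in $[0,1]$ and equals $1$ for $j\ge d-1$. Also $(P^\top\mathbf 1)_n=h_{N-n}$. Thus $(L\eta)_n-h_{N-n}=(P^\top(P\eta-\mathbf 1))_n$ vanishes for $n\ge d$, and its modulus is at most $\sum_j|p_j|$.
\end{proof}

\begin{lemma}\label{lem:ratio}
Let $f\in\mathcal P$, and let $r_*(\omega)=f(\pm\cos\omega)/f(\pm1)$ for either choice of sign. Then $r_*$ is a $C^1$ limit of ratios of two multipliers.
\end{lemma}

\begin{proof}
\textbf{Sign of the coefficients.} By Proposition~\ref{prop:pick}, all nonconstant Taylor coefficients of $f(-c)$ at $0$ are nonpositive. The same holds for the even function
\[
f(c)f(-c)=f(0)^2-2f(0)\int\frac{tc^2}{1-t^2c^2}\,d\mu(t)-\iint\frac{c^2\,d\mu(t)\,d\mu(u)}{(1+tc)(1-uc)} .
\]
Indeed, $f(0)\ge f(-1)>0$, and the coefficient of $c^{2n+2}$ in the last integrand is the polynomial $(t^{2n+1}+u^{2n+1})/(t+u)$, which is nonnegative for $t,u\ge0$. With $c=\cos\omega$, set
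\[
(N_1,N_2)=\Bigl(\frac{f(c)f(-c)}{f(1)f(-1)},\ \frac{f(-c)}{f(-1)}\Bigr)\ \text{ for the sign }+,\qquad
(N_1,N_2)=\Bigl(\frac{f(-c)}{f(-1)},\ 1\Bigr)\ \text{ for the sign }- .
\]
Then $r_*=N_1/N_2$. Powers of $\cos\omega$ have nonnegative Fourier coefficients, and each $N_i$ is real analytic and equals $1$ at $\omega=0$. Therefore $N_i=1+\sum_{j\ge1}n_{ij}(1-\cos j\omega)$, with exponentially decaying $n_{ij}\ge0$.

\smallskip\noindent\textbf{Removal of the constant term.} For $0<\beta<1$, let $\Lambda(\omega)=\frac{1-\beta}{1+\beta}\sum_{l\in\mathbb Z}\beta^{|l|}e^{il\omega}$, so that $\Lambda(0)=1$. The $l$-th Fourier coefficient of $N_i\Lambda$ is at least
\[
\frac{1-\beta}{1+\beta}\,\beta^{|l|}\Bigl(1-\sum_jn_{ij}(\beta^{-j}-1)\Bigr).
\]
Fix $\beta$ so close to $1$ that this is positive for $i=1,2$. Then $N_i(1-\Lambda)$ vanishes at $0$, and its Fourier coefficients of nonzero index are negative. Consequently
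\[
N_i(1-\Lambda)=\sum_{j\ge1}m_{ij}\,(2-2\cos j\omega),
\]
with exponentially decaying $m_{ij}>0$. After division by $2-2\cos\omega$, the two series converge in $C^1$ to positive functions with ratio $r_*$. Since $r_*(0)=1$, the two sums $\sum_jj^2m_{ij}$ are equal. The normalized partial sums are the required multipliers.
\end{proof}

\section{The Cartesian Oval of the Splitting Operator}\label{sec:oval}
The following assumptions are in force from now on.

\smallskip
\textbf{(H1)} The parameters satisfy $\nu>0$, $\rho>-\nu$, and $\gamma>\max\{0,-\rho\}$. The operator $A$ is maximal $\rho$-comonotone, and $B$ is $\nu$-cocoercive.

\smallskip
\textbf{(H2)} There is a point $\bar x\in\zer(A+B)$.

\smallskip\noindent
We use the dimensionless parameters
\[
a:=1-\frac\gamma\nu,\qquad b:=\frac{\rho}{\rho+\gamma},\qquad
k_1:=\frac{1+a}{1-a}=\frac{2\nu}{\gamma}-1,\qquad k_2:=\frac{1+b}{1-b}=1+\frac{2\rho}{\gamma}.
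\]
The conditions in (H1) become $a,b,ab<1$, or equivalently $k_1,k_2>-1$ and $k_1+k_2>0$. Moreover,
\[
2\Omega=1+\frac{k_1k_2}{k_1+k_2}.
\]
The step sizes allowed in \cite{TangDong} are those with $|a|,|b|<1$. Define the quadratic forms
\[
Q_i(x,w):=2\langle x,w\rangle-(1+k_i)\|w\|^2=\|x\|^2-\|x-w\|^2-k_i\|w\|^2,\qquad i=1,2 .
\]

\begin{lemma}\label{lem:basic}
(i) The maps $S_1=\Id-\gamma B$ and $S_2=J_{\gamma A}$ satisfy
\begin{equation}\label{eq:Si}
Q_i\bigl(x-x',\,(\Id-S_i)x-(\Id-S_i)x'\bigr)\ge0\qquad(x,x'\in\Hi).
\end{equation}
Conversely, any two maps $S_1,S_2:\Hi\to\Hi$ satisfying \eqref{eq:Si} arise from a pair $(A,B)$ satisfying (H1).

\noindent(ii) Put $w_1(x):=\gamma(Bx-B\bar x)$ and $w_2(x):=Rx-w_1(x)$, and let
\[
\xi_1(x):=(x,w_1(x)),\qquad\xi_2(x):=(x-w_1(x),w_2(x)).
\]
Then $\xi_i(\bar x)=(\bar x,0)$ and $Q_i(\xi_i(x)-\xi_i(x'))\ge0$ for all $x,x'$.

\noindent(iii) For a constant $K=K(a,b)$, the map $R$ is $K$-Lipschitz, and
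\[
\langle x-\bar x,Rx\rangle\ge\Omega\|Rx\|^2,\qquad\|w_1(x)\|^2+\|w_2(x)\|^2\le K\|x-\bar x\|\,\|Rx\| .
\]
\end{lemma}

\begin{proof}
Inequality \eqref{eq:Si} is $2\gamma$ times the defining inequality of $B$ when $i=1$, and of $A$ when $i=2$. For the converse, take $B=(\Id-S_1)/\gamma$ and $A=(S_2^{-1}-\Id)/\gamma$, and use Proposition~\ref{prop:resolvent}. Assertion (ii) is \eqref{eq:Si}, applied at $x,x'$ for $i=1$ and at $S_1x,S_1x'$ for $i=2$.

By \eqref{eq:Si}, the map $\Id-S_i$ is $2/(1+k_i)$-Lipschitz, so $R$ is Lipschitz. Adding the two inequalities of (ii) with $x'=\bar x$ gives
\[
2\langle x-\bar x,Rx\rangle\ge\|Rx\|^2+k_1\|w_1\|^2+k_2\|w_2\|^2
=2\Omega\|Rx\|^2+\frac{\|k_1w_1-k_2w_2\|^2}{k_1+k_2}.
\]
Both $w_1$ and $w_2$ are linear combinations of $Rx$ and $k_1w_1-k_2w_2$, and (iii) follows.
\end{proof}

For $|a|,|b|<1$, part (i) says that the forward-backward operators are exactly the compositions of a $\frac{1-a}2$-averaged operator followed by a $\frac{1-b}2$-averaged operator.

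\begin{definition}\label{def:C}
Let $\Pi(t):=(t-1)(t-ab)(t+a)(t+b)$. If $\min\{a,b\}\neq-1$, put $I_0:=I_0(\Pi)$, $I_1:=I_1(\Pi)\in(0,\infty]$, and $q:=\exp(-\pi I_1/I_0)$. Define
\[
C_*(a,b):=\frac{2(1-ab)\,I_0}{\pi\,\vartheta(q)^2},\qquad
\vartheta:=\begin{cases}\vartheta_3&\text{if }\min\{a,b\}>-1,\\ \vartheta_2&\text{if }\min\{a,b\}<-1.\end{cases}
\]
If $\min\{a,b\}=-1$, that is, if $\gamma\in\{2\nu,-2\rho\}$, define $C_*(a,b):=2$.
\end{definition}

\begin{remark}\label{rem:cont}
The function $C_*$ is finite and continuous where $\min\{a,b\}\ne-1$. To see this, list the zeros of $\Pi$ as $e_0>e_1\ge e_2\ge e_3$. The integral $I_0$ is continuous because $e_0$ is simple. The substitution $t=e_1+(e_0-e_1)\sin^2\varphi$ gives $I_1=2\int_0^{\pi/2}((t-e_2)(t-e_3))^{-1/2}d\varphi$. This is continuous with values in $(0,\infty]$, by dominated convergence if $e_1>e_2$ and by Fatou's lemma if $e_1=e_2$. When $\min\{a,b\}<-1$, we have $e_1=1>e_2$, so $q>0$.
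\end{remark}

We call $(a,b)$ \emph{generic} if $ab\ne0$, $a\ne b$, and $\min\{a,b\}\ne-1$. The oval of \cite{HRY} is described by the polynomial
\begin{align*}
F(z,t)&:=(1+a)(1+b)(z-t)^2-4z(t-1)(t-ab)\\
&\phantom{:}=(1+a)(1+b)(z+t)^2-4z(t+a)(t+b).
\end{align*}

\begin{theorem}\label{thm:oval}
Let $(a,b)$ be generic. There are an analytic Jordan curve $\mathcal C$ and a conformal map $\Psi$ of $\{|v|>1\}$ onto its exterior, with $\Psi(\infty)=\infty$ and $\Psi(\bar v)=\overline{\Psi(v)}$, such that:
\begin{enumerate}
\item[(i)] every $z\in\mathcal C$ satisfies $F(z,|z|)=0$ and $|z|\ge e_1>0$;
\item[(ii)] $\Psi(1)=1$ and $2\Psi'(1)=C_*(a,b)$;
\item[(iii)] $|\Psi(e^{i\omega})|=f(\pm\cos\omega)$ for some $f\in\mathcal P$ and one choice of sign.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume first that $|a|,|b|<1$. Then $\Pi$ has simple zeros, $e_0=1$, and $e_1=\max\{ab,-a,-b\}>0$.

\smallskip\noindent\textbf{The curve.} The cubic
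\[
\Sigma(z):=z\bigl((1+a)z-a(1+b)\bigr)\bigl((1+b)z-b(1+a)\bigr)
\]
has three distinct zeros, all less than $1$. The discriminant of $F$ in $z$ is $16\Pi(t)$, and its discriminant in $t$ is $16\Sigma(z)$. Hence $F_z^2=16\Pi$ and $F_t^2=16\Sigma$ on $\{F=0\}$. A simple root $Z(t)$ of $F(\cdot,t)$ therefore satisfies
\begin{equation}\label{eq:euler}
Z'(t)^2=\Sigma(Z(t))/\Pi(t).
\end{equation}
The product of the two roots is $t^2$. For $t\ge1$ they are positive, and we let $Z(t)\ge t$ be the larger one. For $e_1\le t\le1$ they are conjugate, and we let $Z(t)$ be the one with nonnegative imaginary part. Then $Z$ is continuous, $Z(1)=1$, $Z(e_1)$ is real, and $Z(t)\in\C_+$ has modulus $t$ for $e_1<t<1$. Let $\mathcal C$ be the union of the arc $Z([e_1,1])$ and its mirror image. This is a Jordan curve satisfying (i).

We claim that
\begin{equation}\label{eq:match}
\sigma_\Sigma(Z(t))=\sigma_\Pi(t)\qquad(t\ge e_1).
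\end{equation}
By \eqref{eq:euler}, the derivatives of the two sides agree up to a constant sign on each of $(1,\infty)$ and $(e_1,1)$. On $(1,\infty)$, both sides are positive and tend to $0$ at infinity, so they coincide. On $(e_1,1)$, both sides have negative imaginary part and tend to $I_0$ as $t\to1$, so they coincide again.

Thus $\sigma_\Sigma$ maps the upper arc of $\mathcal C$ onto the vertical segment from $I_0$ to $I_0-iI_1$. Here $0<I_0=\sigma_\Sigma(1)<I_0(\Sigma)$. Since $Z(e_1)$ is real, the segment joins the top side of the rectangle $\sigma_\Sigma(\C_+)$ to its bottom side. Reflection in these two sides shows that $\mathcal C$ is analytic. Moreover, $\sigma_\Sigma$ maps the upper half of the exterior of $\mathcal C$ onto
\[
\mathcal Q:=(0,I_0)\times(-I_1,0).
\]

\smallskip\noindent\textbf{The conformal map.} Let $\Psi$ be the exterior Riemann map of $\mathcal C$, normalized by $\Psi'(\infty)>0$. It extends conformally across the unit circle. By symmetry it commutes with conjugation, preserves the upper half-plane, and satisfies $\Psi(1)=1$, $\Psi(-1)=Z(e_1)$, and $\Psi'(\pm1)>0$.

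Put $c=(v+1/v)/2$. The map $c\mapsto\sigma_\Sigma(\Psi(v))$ is conformal from $\C_+$ onto $\mathcal Q$, and it sends $\infty,1,-1$ to $0,I_0,I_0-iI_1$. By Proposition~\ref{prop:SC}(2), there are $\kappa>0$ and $\tau>1$ such that
\begin{equation}\label{eq:Psi}
\sigma_\Sigma(\Psi(v))=\kappa\,\sigma_P(c),\qquad P(c)=(c^2-1)(c+\tau).
\end{equation}
In particular, $I_j=\kappa I_j(P)$ for $j=0,1$. Differentiating \eqref{eq:Psi} gives $v^2\Psi'(v)^2=\kappa^2\,\Sigma(\Psi(v))/(c+\tau)$. By Proposition~\ref{prop:SC}(3),
\begin{equation}\label{eq:derivs}
\Psi'(1)=\frac{I_0\sqrt{\Sigma(1)}}{\pi\vartheta_3(q)^2},\qquad
\Psi'(-1)=\frac{I_0\sqrt{\Sigma(Z(e_1))}}{\pi\vartheta_2(q)^2}.
\end{equation}
Since $\Sigma(1)=(1-ab)^2$, assertion (ii) follows.

\smallskip\noindent\textbf{The Pick property.} The rectangle $\mathcal Q$ is also the right-hand part of the rectangle $\sigma_\Pi(\C_+)$. Hence $f:=\sigma_\Pi^{-1}\circ(\kappa\sigma_P)$ maps $\C_+$ into itself. For $c\in(-\tau,\infty)$, the point $\kappa\sigma_P(c)$ lies on the top, right, or bottom side of $\mathcal Q$ and is not $0$. So $f$ is real and continuous there, and it extends by reflection to $\C\setminus(-\infty,-\tau]$. As $f(-1)=e_1>0$, we have $f\in\mathcal P$. Finally, \eqref{eq:match} and \eqref{eq:Psi} give $f(\cos\omega)=|\Psi(e^{i\omega})|$.

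\smallskip\noindent\textbf{The remaining parameters.} The statement is symmetric in $a$ and $b$, so it remains to treat $a<-1$. Put $\tilde a=1/a$. Then $-1<\tilde a<b<1$ and $\tilde a<0$, and the first case applies to $(\tilde a,b)$. We mark its objects with a tilde. We have $\tilde e_1=-\tilde a$, and the second expression for $F$ gives $\tilde Z(\tilde e_1)=\tilde a$. Direct substitution shows that
\[
F(az,-at)=a^3\tilde F(z,t),\qquad\Pi(-at)=a^4\tilde\Pi(t),\qquad\tilde\Sigma(\tilde a)=\tilde a^2(b-\tilde a)^2 .
\]
Set $\mathcal C:=a\,\tilde{\mathcal C}$ and $\Psi(v):=a\tilde\Psi(-v)$. Then $\Psi(1)=1$, assertion (i) holds with $e_1=1$, and (iii) holds with $f=|a|\tilde f$ and the minus sign. Since $\tilde I_j=|a|I_j$, formula \eqref{eq:derivs} gives
\[
\Psi'(1)=|a|\,\tilde\Psi'(-1)=\frac{|a|(b-\tilde a)I_0}{\pi\vartheta_2(q)^2}=\frac{(1-ab)I_0}{\pi\vartheta_2(q)^2}.\qedhere
\]
\end{proof}

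The next lemma connects the oval with the forms $Q_i$. Its first part serves the upper bound, and its second part the lower bound.

\begin{lemma}\label{lem:square}
Let $(a,b)$ be generic, and let $z\in\mathcal C$.
\begin{enumerate}
\item[(i)] For all $x,y\in\C$, we have $|z|\,Q_1(x,x-y)+Q_2(y,y-zx)\le0$.
\item[(ii)] There are $z_1,z_2\in\C$ such that $z=z_1z_2$ and $Q_i(x,x-z_ix)=0$ for all $x\in\C$ and $i=1,2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $t=|z|$. After division by $z(1-a)(1-b)$, the equation $F(z,t)=0$ becomes
\begin{equation}\label{eq:oval}
2k_1k_2\re z=(1+k_1)(1+k_2)t^2-2t+(k_1-1)(k_2-1).
\end{equation}
Let $\ell:=(1+k_1)t+k_2-1$, which is a positive multiple of $t(1-b)+b(1-a)$. We check that the latter is positive. If $\min\{a,b\}<-1$, then $t\ge1$, and it is at least $1-ab$. If $|a|,|b|<1$ and $b>0$, both terms are positive. If $|a|,|b|<1$ and $b<0$, it equals $(t+b)+|b|(t+a)$, which is positive because $t\ge\max\{-a,-b\}$ and $a\ne b$.

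Expanding the squares and inserting \eqref{eq:oval}, we obtain
\[
|k_1t+k_2z|^2=t\ell\bigl((1+k_2)t+k_1-1\bigr),\qquad
|(1+k_1)k_2z-k_1(k_2-1)|^2=\ell^2 .
\]
Set $z_1:=(k_1t+k_2z)/\ell$. The first identity gives
\begin{equation}\label{eq:square}
t\,Q_1(x,x-y)+Q_2(y,y-zx)=-\ell\,|y-z_1x|^2,
\end{equation}
which proves (i). The second says that $|(1+k_1)z_1-k_1|=1$, which is equivalent to $Q_1(1,1-z_1)=0$. Now \eqref{eq:square} with $x=1$ and $y=z_1$ gives $Q_2(z_1,z_1-z)=0$. This forces $z_1\ne0$, since $z\neq0$. Assertion (ii) follows by homogeneity, with $z_2:=z/z_1$.
\end{proof}

\section{Asymptotic Analysis of the Residual}\label{sec:asymptotic}
We first give a frequency condition under which the iteration \eqref{eq:method} has asymptotic constant at most $2/g(1)$. We then construct nearly optimal polynomials $g$ and prove the matching lower bound.

\begin{definition}\label{def:admissible}
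Let $g$ be a real polynomial with $g(1)>0$, and put $G(\zeta):=\zeta g(\zeta)/(1-\zeta)$. We call $g$ \emph{admissible} if there are $\varepsilon>0$ and a ratio $r=M_1/M_2$ of two multipliers such that
\begin{equation}\label{eq:freq}
r(\omega)\,Q_1(x,w_1)+Q_2(x-w_1,w_2)\le-\varepsilon\bigl(|w_1|^2+|w_2|^2\bigr)
\end{equation}
whenever $0<|\omega|\le\pi$, $w_1,w_2\in\C$, and $x=-G(e^{i\omega})(w_1+w_2)$.
\end{definition}

With $\chi:=1+2\re G$, the left-hand side of \eqref{eq:freq} equals $-w^*Hw$, where $w=(w_1,w_2)^\top$ and
\begin{equation}\label{eq:H}
H=\begin{pmatrix}r(k_1+\chi)&\chi-(1-r)G\\[2pt] \chi-(1-r)\overline G&k_2+\chi\end{pmatrix}.
\end{equation}
So \eqref{eq:freq} says that $H$ is uniformly positive definite.

\subsection{A Priori Estimate of the Energy}

\begin{theorem}\label{thm:energy}
Let $g$ be admissible, let $s:=g(1)$ and $D:=\|x_0-\bar x\|$, and let $(x_n)$ be generated by \eqref{eq:method}. There is a constant $K=K(a,b,g)$ such that, for all $n\ge0$:
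\begin{enumerate}
\item[(i)] $(n+1)\|Rx_n\|\le\frac2sD+K\|Rx_0\|+\Delta_n$, where $\Delta_n\ge0$ and $\sum_n\Delta_n^2\le KD^2$;
\item[(ii)] $\|Rx_n\|\le KD/(n+1)$;
\item[(iii)] $\|x_n-\bar x\|\le\bigl(1+K\frac{\log(n+2)}{n+1}\bigr)D$.
\end{enumerate}
\end{theorem}

\begin{proof}
By translation we may assume that $x_0=0$. The constant $K$ may change from line to line. Put
\[
X_n:=(n+1)x_n,\qquad W_{i,n}:=(n+1)w_i(x_n),\qquad V_n:=W_{1,n}+W_{2,n}=(n+1)Rx_n .
\]
Then \eqref{eq:method} reads $X_{n+1}-X_n=-(gV)_n$, that is, $X=-GV$. Let $p_i=(1-\zeta)h_i$ be the factor of $M_i$ given by Lemma~\ref{lem:factor}, and let $d$ bound the degrees of $M_1$ and $M_2$. Define
\[
U_i:=p_iW_i,\qquad Y:=h_1W_1+h_2W_2,
\]
and the energy
\[
\mathcal E_N:=\sum_{n=0}^N\Bigl[Q_1\bigl((p_1X)_n,U_{1,n}\bigr)+Q_2\bigl((p_2(X-W_1))_n,U_{2,n}\bigr)\Bigr].
\]

\smallskip\noindent\textbf{Lower estimate.} By Lemma~\ref{lem:basic}(ii), Lemma~\ref{lem:sum} applies to $Q_i$, $p_i$, and the sequence $\xi_i(x_n)$. Moreover,
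\[
Q_i(\xi_i(x_n))=Q_i\bigl(\xi_i(x_n)-\xi_i(\bar x)\bigr)+2\langle\bar x,w_i(x_n)\rangle\ge2\langle\bar x,w_i(x_n)\rangle .
\]
Since $R$ is Lipschitz, we have $\|Rx_0\|\le KD$ and, by induction, $\|x_n\|+\|Rx_n\|\le K\|Rx_0\|$ for $n<d$. For these $n$, Lemma~\ref{lem:basic}(iii) gives $|Q_i(\xi_i(x_n))|\le KD\|Rx_0\|$. The coefficients of $h_i$ are nonnegative, so
\begin{equation}\label{eq:Elow}
\mathcal E_N\ge2\langle\bar x,Y_N\rangle-KD\|Rx_0\| .
\end{equation}

\smallskip\noindent\textbf{Upper estimate.} Let $U=(U_1,U_2)^\top$. Substituting $X=-G(W_1+W_2)$ gives
\[
-\mathcal E_N=2\sum_{n=0}^N\langle U_n,(\mathbf FU)_n\rangle,\qquad
\mathbf F:=\begin{pmatrix}\frac{1+k_1}2+G&G\,h_1/h_2\\[2pt](1+G)\,h_2/h_1&\frac{1+k_2}2+G\end{pmatrix}.
\]
Because $h_1(1)=h_2(1)=1$, the rational matrix
\[
\mathbf F_0:=\mathbf F-\frac s2\,\frac{1+\zeta}{1-\zeta}\begin{pmatrix}1&1\\1&1\end{pmatrix}
\]
has no pole in $|\zeta|\le1$. The subtracted term is skew-Hermitian on the unit circle. For $\zeta=e^{i\omega}\ne1$ and $u=(h_1w_1,h_2w_2)^\top\in\C^2$, we therefore have
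\[
2\re(u^*\mathbf F_0u)=-|h_1|^2Q_1(x,w_1)-|h_2|^2Q_2(x-w_1,w_2),\qquad x=-G(w_1+w_2).
\]
Since $|h_1/h_2|^2=r$, condition \eqref{eq:freq} shows that $\mathbf F_0+\mathbf F_0^*\succeq\varepsilon'\Id$ on the unit circle, for some $\varepsilon'>0$. The vector $(\mathbf F_0U)_n$ depends only on $U_0,\dots,U_n$. Parseval's identity, applied to $U$ truncated after index $N$, thus gives
\[
2\sum_{n=0}^N\langle U_n,(\mathbf F_0U)_n\rangle\ge\varepsilon'\sum_{n=0}^N\|U_n\|^2 .
\]
As $U_1+U_2=(1-\zeta)Y$, the subtracted term contributes $s\sum_{n\le N}\langle Y_n-Y_{n-1},Y_n+Y_{n-1}\rangle=s\|Y_N\|^2$, where $Y_{-1}=0$. Together with \eqref{eq:Elow}, this yields
\[
s\|Y_N\|^2+\varepsilon'\sum_{n=0}^N\|U_n\|^2\le2D\|Y_N\|+KD\|Rx_0\| .
\]

\smallskip\noindent\textbf{Residual.} The last inequality implies $\|Y_N\|\le2D/s+K\|Rx_0\|$ for every $N$, and then $\sum_n\|U_n\|^2\le KD^2$. Furthermore,
\[
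V-Y=\frac{1-h_1}{p_1}\,U_1+\frac{1-h_2}{p_2}\,U_2,
\]
and the two fractions have no pole in $|\zeta|\le1$. So (i) holds with $\Delta_n:=\|V_n-Y_n\|$, and (ii) follows from (i).

\smallskip\noindent\textbf{Distance.} Let $\hat x_n:=-\frac{s}{n+1}\sum_{j<n}V_j$, so that $\hat x_{n+1}=\frac{n+1}{n+2}(\hat x_n-sRx_n)$. Since $G-s\zeta/(1-\zeta)$ is a polynomial, (ii) gives $\|x_n-\hat x_n\|\le KD/(n+1)$. By (ii) and Lemma~\ref{lem:basic}(iii),
\[
\|\hat x_n-sRx_n-\bar x\|^2\le\|\hat x_n-\bar x\|^2+\frac{KD^2}{(n+1)^2}.
\]
Convexity of the squared norm then gives
\[
(n+2)\|\hat x_{n+1}-\bar x\|^2\le D^2+(n+1)\|\hat x_n-\bar x\|^2+\frac{KD^2}{n+1}.
\]
Summation over $n$ proves (iii).
\end{proof}

One early restart makes the term $K\|Rx_0\|$ negligible.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Algorithm 1} (inertial Halpern forward-backward splitting with budget $N$).\\
\textbf{Require:} a starting point $x_0$ and an admissible polynomial $g$.\\
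\textbf{Step 1.} Perform $n_0=\lfloor\sqrt N\rfloor$ iterations of \eqref{eq:method}.\\
\textbf{Step 2.} Run \eqref{eq:method} again, with $x_{n_0}$ as starting point and anchor, for the remaining $N-n_0$ evaluations.\\
\textbf{Return:} the evaluated point $x_{\rm out}$ with the smallest residual.}}
\medskip

\begin{theorem}\label{thm:upper}
There is a constant $K=K(a,b,g)$ such that Algorithm 1 satisfies
\[
\|Rx_{\rm out}\|\le\Bigl(\frac{2}{g(1)}+\frac{K}{N^{1/3}}\Bigr)\frac{\|x_0-\bar x\|}{N}\qquad(N\ge1).
\]
\end{theorem}

\begin{proof}
Let $D=\|x_0-\bar x\|$. Since $\|Rx_0\|\le KD$, we may assume that $N$ is large. Theorem~\ref{thm:energy}(ii) and (iii) give $\|Rx_{n_0}\|\le KDN^{-1/2}$ and $\|x_{n_0}-\bar x\|\le(1+KN^{-1/3})D$. Now apply Theorem~\ref{thm:energy}(i) to the second run. Among its last $\lfloor N^{2/3}\rfloor$ evaluated indices, there is one with $\Delta_n\le KDN^{-1/3}$. This index satisfies $n+1\ge N-2N^{2/3}$, and the bound follows.
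\end{proof}

\subsection{Construction of Nearly Optimal Coefficients}

\begin{theorem}\label{thm:construct}
If $\min\{a,b\}\ne-1$, then for every $C>C_*(a,b)$ there is an admissible polynomial $g$ with $2/g(1)<C$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem:cont}, there is a generic pair $(a',b')$ with $a'<a$, $b'<b$, $a'b'<1$, and $C_*(a',b')<C$. Let $\Psi$ be its conformal map, and let $k_i'<k_i$ and $Q_i'$ be its parameters and forms. Put
\[
G_*(\zeta):=\frac{1}{\Psi(1/\zeta)-1},\qquad g_*(\zeta):=\frac{1-\zeta}{\zeta}\,G_*(\zeta),\qquad r_*(\omega):=|\Psi(e^{i\omega})| .
\]
The map $\Psi$ is univalent on a neighborhood of $\{|v|\ge1\}$, and $\Psi(1)=1$. Hence $g_*$ is analytic on a neighborhood of the closed unit disc. It has real coefficients, and $2/g_*(1)=2\Psi'(1)=C_*(a',b')$.

Suppose that $x=-G_*(e^{i\omega})(w_1+w_2)$ with $0<|\omega|\le\pi$. Then $x-w_1-w_2=zx$, where $z=\Psi(e^{-i\omega})$. Lemma~\ref{lem:square}(i) with $y=x-w_1$ gives
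\[
r_*(\omega)\,Q_1'(x,w_1)+Q_2'(x-w_1,w_2)\le0 .
\]
We have $Q_i(\cdot,w)=Q_i'(\cdot,w)-(k_i-k_i')|w|^2$ and $\min r_*>0$. Therefore $(g_*,r_*)$ satisfies \eqref{eq:freq} for some $\varepsilon>0$.

By Theorem~\ref{thm:oval}(iii) and Lemma~\ref{lem:ratio}, there are ratios of multipliers $r$ that converge to $r_*$ in $C^1$. They satisfy $r(0)=r_*(0)=1$. The Taylor polynomials $g$ of $g_*$ converge to $g_*$ in $C^1$ on the closed disc. Consequently the functions
\[
r,\qquad(1-r)G=\frac{1-r}{1-\zeta}\,\zeta g,\qquad\chi=1-g(1)+2\re\Bigl(\zeta\,\frac{g(\zeta)-g(1)}{1-\zeta}\Bigr)
\]
converge uniformly on $0<|\omega|\le\pi$. So does the matrix \eqref{eq:H}. Hence every Taylor polynomial of sufficiently high degree is admissible and satisfies $2/g(1)<C$.
\end{proof}

\subsection{The Minimax Constant}
A \emph{deterministic method with budget $N$} knows $x_0,\rho,\nu,\gamma$. It evaluates $R$ at points $y_0,\dots,y_{N-1}$ and returns a point $y_N$. Each $y_j$ is an arbitrary function of the earlier answers. Define
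\[
\mathcal R_N:=\inf_{\text{methods}}\ \sup\bigl\{\|Ry_N\|:\ (A,B)\text{ satisfies (H1) and }\operatorname{dist}(x_0,\zer(A+B))\le1\bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $\Hi$ be infinite-dimensional. For all $\nu>0$, $\rho>-\nu$, and $\gamma>\max\{0,-\rho\}$,
\[
\lim_{N\to\infty}N\,\mathcal R_N=C_*\Bigl(1-\frac\gamma\nu,\ \frac{\rho}{\rho+\gamma}\Bigr).
\]
The limit is unchanged if $B$ and $J_{\gamma A}$ are required to be affine.
\end{theorem}

\begin{proof}
If $\min\{a,b\}\ne-1$, Theorems~\ref{thm:upper} and~\ref{thm:construct} give $\limsup N\mathcal R_N\le C_*$. Otherwise $\Omega=1/2$, and the same bound follows from \eqref{eq:lieder}.

For the lower bound, assume that $x_0=0$ and, at first, that $(a,b)$ is generic. Let $\mathcal A_N$ be the set of real polynomials $P$ with $\deg P\le N$ and $P(1)=1$, and put
\[
E_N:=\min_{P\in\mathcal A_N}\ \max_{z\in\mathcal C}|(1-z)P(z)|>0 .
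\]

\smallskip\noindent\textbf{Reduction to polynomials.} We show that $\mathcal R_N\ge E_N$. The integral $\int|(1-z)P|^2d\mu$ is convex in $P$ and affine in $\mu$, and the probability measures on $\mathcal C$ form a weak-$*$ compact convex set. By the minimax theorem, one such measure satisfies
\begin{equation}\label{eq:measure}
\int|(1-z)P(z)|^2\,d\mu(z)\ge E_N^2\qquad(P\in\mathcal A_N).
\end{equation}
Only finitely many moments of $\mu$ are involved. By Carath\'eodory's theorem, we may assume that $\mu$ has finite support.

Regard $\mathcal V=L^2(\mu;\C)$ as a finite-dimensional real Hilbert space. At each point of the support, factor $z=z_1z_2$ as in Lemma~\ref{lem:square}(ii). The affine maps $\hat S_iv:=z_i(1+v)-1$ on $\mathcal V$ satisfy \eqref{eq:Si}. The residual of their composition is $\hat Rv=(1-z)(1+v)$, and it vanishes at the unit vector $v=-1$. Given a linear isometry $\iota:\mathcal V\to\Hi$, let $S_i$ act as $\hat S_i$ on $\iota\mathcal V$ and as the identity on its orthogonal complement. By Lemma~\ref{lem:basic}(i), this defines a pair $(A,B)$ satisfying (H1). It has a solution of norm $1$, and $R=\iota\hat R\iota^*$.

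For $0\le j\le N$, let $\mathcal K_j\subset\mathcal V$ be the real span of $\{(1-z)z^l:0\le l<j\}$, and let $\mathcal K_{N+1}:=\mathcal V$. Then $\hat R(\mathcal K_j)\subset\mathcal K_{j+1}$. We construct $\iota$ while the method runs. When $y_j$ is announced, extend $\iota$ isometrically from $\mathcal K_j$ to $\mathcal K_{j+1}$ so that $\iota(\mathcal K_{j+1}\ominus\mathcal K_j)$ is orthogonal to $y_0,\dots,y_j$. For the final isometry, $\iota^*y_j\in\mathcal K_j$. Thus $Ry_j$ depends only on the part of $\iota$ already chosen, and all answers agree with the final instance. Since $1+\iota^*y_N$ is given by a polynomial in $\mathcal A_N$, inequality \eqref{eq:measure} yields $\|Ry_N\|\ge E_N$.

\smallskip\noindent\textbf{Asymptotics.} Let $P_N$ attain $E_N$. Let $\mathcal G:=\log|\Psi^{-1}|$ outside $\mathcal C$, and $\mathcal G:=0$ elsewhere. The maximum principle, applied inside and outside $\mathcal C$, gives
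\[
|(1-z)P_N(z)|\le E_N\,e^{(N+1)\mathcal G(z)}\qquad(z\in\C).
\]
Since $\Psi$ is conformal across the circle at $1$, we have $(N+1)\mathcal G(1+v/N)\to\max\{\re v,0\}/\Psi'(1)$ locally uniformly in $v$. Recall that $2\Psi'(1)=C_*$. The entire functions
\[
\varphi_N(v):=\frac{v\,P_N(1+v/N)}{N E_N}\,e^{-v/C_*}
\]
therefore form a normal family, and each limit $\varphi$ satisfies $|\varphi(v)|\le e^{|\re v|/C_*}$. Proposition~\ref{prop:bernstein} gives $|\varphi'(0)|\le1/C_*$. As $\varphi_N'(0)=1/(NE_N)$, we conclude that $\liminf NE_N\ge C_*$.

\smallskip\noindent\textbf{Nongeneric parameters.} Increasing $a$ or $b$ makes \eqref{eq:Si} more restrictive. Hence $\liminf N\mathcal R_N\ge C_*(a',b')$ for all nearby generic pairs with $a'\ge a$ and $b'\ge b$. If $\min\{a,b\}\ne-1$, Remark~\ref{rem:cont} completes the proof. If $\min\{a,b\}=-1$, then $k_i=0$ for one index $i$. The argument above then applies to the unit circle, with $\Psi(v)=v$, $z_i=z$, and the other factor equal to $1$. It gives the constant $2$, as in \cite{PR}.
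\end{proof}

\section{The Double Inertial Algorithm and Numerical Values}\label{sec:algorithm}

\subsection{From the Multistep Method to Double Inertia}
The degree of $g$ in Theorem~\ref{thm:construct} may grow as $C$ decreases to $C_*$. Degree one is already enough to beat Halpern's constant.

\begin{theorem}\label{thm:double}
Let $\Omega>0$ and $\gamma\notin\{2\nu,-2\rho\}$. For all sufficiently small $\eta>0$, the polynomial
\[
g(\zeta)=s+\eta(1-\zeta),\qquad s=2\Omega+\eta,
\]
is admissible. In particular, $C_*\le2/s<1/\Omega$.
\end{theorem}

\begin{proof}
Put $k:=k_1k_2/(k_1+k_2)=2\Omega-1$, which is nonzero, and $\lambda:=1-\cos\omega$. For any polynomial of the form $s+\eta(1-\zeta)$,
\[
\chi=1-s+2\eta(1-\lambda),\qquad|G|^2=\frac{s^2+2\eta(s+\eta)\lambda}{2\lambda}.
\]
The determinant of \eqref{eq:H} is
\begin{equation}\label{eq:det}
\det H=r(k_1+k_2)(k+\chi)-(1-r)\chi-(1-r)^2|G|^2 .
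\end{equation}
For $0<\alpha<1/2$, the ratio of the multiplier $(1-2\alpha)|1-e^{i\omega}|^2+\frac\alpha2|1-e^{2i\omega}|^2$ to the multiplier $|1-e^{i\omega}|^2$ is $1-\alpha\lambda$. We may therefore take $r=(1-\sqrt\eta\,\lambda)^{\operatorname{sgn}k}$. With $s=2\Omega+\eta$ we have $\chi=-k+\eta(1-2\lambda)$. Hence, uniformly in $\omega$,
\[
\det H=(k_1+k_2)\eta+\lambda\bigl(|k|\sqrt\eta+\mathcal O(\eta)\bigr),\qquad
H_{22}=\frac{k_2^2}{k_1+k_2}+\mathcal O(\eta).
\]
The entries of $H$ are bounded, so $H$ is uniformly positive definite for small $\eta$. The last assertion follows from Theorems~\ref{thm:upper} and~\ref{thm:main}.
\end{proof}

\begin{remark}
For the step sizes of \cite{TangDong}, this iteration is an instance of \eqref{eq:DIH}. Let $\phi:=\eta/s$ and
\[
u_n:=x_0-\frac{s}{n+1-\phi}\sum_{j<n}(j+1)Rx_j .
\]
Since $G=(1+\phi(1-\zeta))\,s\zeta/(1-\zeta)$, for $n\ge1$ we have
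\[
x_n=u_n+\phi_n(u_n-u_{n-1}),\qquad u_{n+1}=\delta_nx_0+(1-\delta_n)(u_n-\theta_nRx_n),
\]
where
\[
\phi_n=\frac{\phi(n-\phi)}{n+1},\qquad\delta_n=\frac1{n+2-\phi},\qquad\theta_n=\frac{s(n+1)}{n+1-\phi}.
\]
Here $\theta_n>2\Omega>1$. These are the updates \eqref{eq:DIH} with $x_{\rm anc}=x_0$ and $\psi_n=\theta_n\phi_n/(\theta_n-1)>0$. The restriction $\theta_n\le1$ of \cite{TangDong} has to be dropped, as it must be for \eqref{eq:halpern}.
\end{remark}

\begin{remark}
The gain is over Halpern's iteration itself, and not only over the estimate \eqref{eq:lieder}. Take $\Hi=\C$ and $S_2=\Id$, and let $S_1$ be multiplication by $z=(k_1+e^{i\omega})/(1+k_1)$. With $\beta:=1-2\Omega(1-z)$, the iteration \eqref{eq:halpern} gives $2\Omega(N+1)Rx_N=(1-\beta^{N+1})x_0$. For $\omega=\pi(1+k_1)/(2\Omega N)$ we have $\beta^{N+1}\to-1$. So the constant $1/\Omega$ is asymptotically attained on forward-backward operators.
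\end{remark}

\subsection{Numerical Values}
Let $\rho=0$, so that $b=0$ and $\Pi(t)=t^2(t-1)(t+a)$. If $\gamma\le\nu$, then $I_1=\infty$ and $I_0=2\arctan(\sqrt a)/\sqrt a$, which gives \eqref{eq:arctan}. If $\gamma>\nu$ and $\alpha:=\gamma/\nu-1\ne1$, then
\[
I_0=\frac1{\sqrt\alpha}\log\Bigl|\frac{1+\sqrt\alpha}{1-\sqrt\alpha}\Bigr|,\qquad I_1=\frac{\pi}{\sqrt\alpha}.
\]
Evaluating these formulas gives the following constants.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\gamma/\nu$&$1/2$&$1$&$3/2$&$2$&$3$&$4$\\
\midrule
Halpern's constant $1/\Omega$&$1.14$&$1.33$&$1.60$&$2$&$4$&$\infty$\\
Optimal constant $C_*$&$1.11$&$1.27$&$1.56$&$2$&$3.26$&$5.13$\\
\bottomrule
\end{tabular}
\end{center}
The gain is a few percent at the tabulated steps below $2\nu$. The ratio of the two constants is unbounded as $\gamma$ increases to $4\nu$.

For an explicit method at $\gamma=\nu$, where $k_1=k_2=1$, take $s=38/25$, $\eta=1/80$, and $r=1-\lambda/5$. Then $H_{22}=0.505-0.025\lambda>0$, and \eqref{eq:det} gives exactly
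\[
\det H=0.01+0.000792\,\lambda+0.01423375\,\lambda^2>0 .
\]
So $g(\zeta)=\frac{38}{25}+\frac1{80}(1-\zeta)$ is admissible. With one stored residual, it lowers the constant for compositions of two firmly nonexpansive operators from $4/3$ to $25/19$.

\section{Conclusion}\label{sec:conclusion}
The cocoercivity modulus of the forward-backward residual does not determine how fast this residual can be reduced. The optimal asymptotic constant is twice the boundary derivative of the exterior conformal map of a Cartesian oval, and it is the same for nonlinear and affine problems. Halpern's iteration \eqref{eq:halpern} attains it only for $\gamma\in\{2\nu,-2\rho\}$. At every other step size, anchoring combined with finitely many inertial terms comes arbitrarily close to it.

These results are asymptotic in $N$ and concern deterministic methods that evaluate the composed operator at a fixed step size. The sharp constant is proved for the best iterate, while the last iterate has order $1/N$ with an unspecified constant. We do not know the exact value of $\mathcal R_N$ for finite $N$. We also do not know whether affine problems remain the worst case for compositions of three or more averaged operators.

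\end{document}
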